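# Biometric Identification Systems With Correlated Users: Capacity Regions for Large Families

Claude

*Autonomous unpublished manuscript*

**Summary.** Known capacity regions for biometric identification with secret keys assume independent users. We study users who come in families sharing a hidden i.i.d. trait sequence. Each user is enrolled separately, and each user's keys must stay secret from the whole helper database, which may hold exponentially many records of relatives. We assume finite alphabets, families of at least $n^3$ members at block length $n$, and two non-degeneracy conditions. We give a single-letter outer bound on the identification, chosen-key, generated-key, storage and privacy-leakage rates, with privacy measured conditionally on the trait. The bound is the capacity region if the families are subexponential, if the source satisfies a linear-algebraic condition, or if the encoder is told a vanishing fraction of the trait. In the last two cases, when all users form one family and their keys may be correlated, the largest sum of identification and key rates is $\min\{I(Y;Z,\Theta),I(Y,\Theta;Z)\}$. Here $Y$, $Z$ and $\Theta$ are the enrollment scan, the probe and the trait. This sum is never below the value $I(Y;Z)$ for independent users, and it can be larger by an arbitrary factor.

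## 1. Introduction

The identification capacity of a biometric identification system (BIS) was found by Willems et al. [1]. Later work added compression [2], secret keys and privacy [3], an adversary with side information [4], and noisy enrollment [5]. Yachongka and Yagi [6] gave each user a chosen and a generated key, allowed the two to be correlated, and determined the capacity region.

In all these studies the users are independent, so secrecy has to be checked only against the user's own record. Independence fails for relatives, for chips from one production lot, and for people enrolled on one imperfect scanner. The consequences can be severe. Let users share a trait $\Theta^n$, and let their scans be independently binned at the usual rate $H(Y|Z)+R_I$, where $R_I$ is the identification rate. If this rate exceeds $H(Y|\Theta)$, then by the Slepian–Wolf theorem a bounded number of records determines the scans behind them, and hence the keys. At lower rates, each record leaks exponentially little about the trait. However, the usual bound on this leakage is useless once it is multiplied by an exponentially large number of relatives.

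The closest earlier work concerns repeated enrollment of one identifier, without identification. Fuzzy commitment stays secure under any number of enrollments for symmetric sources [8], and two enrollments through identical channels are treated in [9]. Independent keys from several enrollments are studied in [10], [11]. In identification without keys, users who share one unknown distribution are considered in [7]. We know of no capacity region for a BIS with keys and correlated users.

This paper gives such a region, under the conditions listed in the Summary. Besides the parameter $\Gamma$ of [6], which limits the correlation between the two keys of one user, we use a parameter $\Lambda$ that limits what the keys of all other users reveal. Up to an explicit ceiling, each bit of $\Lambda$ adds one bit of key. The code has three main features.

1. Records are computed from *unordered* lists of short pieces of the scan. A family of any size then reveals the unordered pieces of its trait, but not their order.
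2. The decoder uses the probe to restore this order. The order is thus a source of key, and the restored trait is side information.
3. The remaining errors are removed by a short correction message. In exponentially large families it is sent through symbols that are exactly uniform given the trait, so that no leakage accumulates.

Several ingredients are known. Using an order as randomness goes back to von Neumann and Elias [12], and was used for reusable helper data in [13]. Restoring an order is database alignment [14], for which we need only the argument of [1]. Relatives act as helpers in the sense of [15]. The third feature uses the null-space principle of perfect privacy [16], [17].

Section 2 describes the model and Sect. 3 states the main result. Section 4 gives special cases and examples, and Sect. 5 concludes. The proofs are in the Appendixes.

## 2. Notation and System Model

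All alphabets are finite and logarithms are to base 2. $H_b$ is the binary entropy, and $a*b=a(1-b)+(1-a)b$. The source is
$$P_{\Theta XYZ}=P_\Theta P_{X|\Theta}P_{Y|X\Theta}P_{Z|X\Theta},$$
where $\Theta$ is the trait, $X$ the biometric, $Y$ the enrollment scan and $Z$ the probe. Every trait value has positive probability. We assume throughout:

- **(A1)** The distributions $P_{Y|\Theta=\theta}$ are distinct for distinct $\theta$.
- **(A2)** $I(Y;Z|\Theta)>0$.

The first says that the trait shows in the statistics of the scans. The second says that relatives can be told apart.

The $M_I$ users are divided into publicly known families of $K$ members each. The families draw independent trait sequences, i.i.d. from $P_\Theta$, which nobody observes. Let $\Theta^n_{(i)}$ be the trait of the family of user $i$. Given the traits, the triples $(X_i^n,Y_i^n,Z_i^n)$ are independent over users, and each is generated memorylessly from $\Theta^n_{(i)}$.

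*Enrollment Phase.* User $i$ has an independent chosen key $S_C(i)$, uniform on $M_C$ values. An encoder, which may use private randomness, computes
$$(J(i),S_G(i))=e_i(Y_i^n,S_C(i)).$$
The record $J(i)$ takes $M_J$ values and the generated key $S_G(i)$ takes $M_G$ values. The encoder sees no data of other users. We write $S(i)=(S_C(i),S_G(i))$, and $\boldsymbol J$ for the public database of all records.

*Identification Phase.* When user $W$ is presented, the decoder estimates $(W,S(W))$ from $(Z_W^n,\boldsymbol J)$.

## 3. Problem Formulation and Main Results

**Definition 1.** Let $\Gamma,\Lambda\ge0$. A nonnegative tuple $(R_I,R_F,R_C,R_G,R_J,R_L)$ with $R_F\le R_I$ is *achievable* if, for every $\delta>0$ and all large $n$, there is a system with the following properties. First, $K\ge n^3$. Second, $\frac1n\log M_I$, $\frac1n\log K$, $\frac1n\log M_C$ and $\frac1n\log M_G$ are within $\delta$ of $R_I$, $R_F$, $R_C$ and $R_G$, respectively. Third, for every user $i$,
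$$\Pr\{\text{the estimate differs from }(W,S(W))\mid W=i\}\le\delta,\tag{1}$$
$$H(S_G(i))\ge n(R_G-\delta),\tag{2}$$
$$\log M_J\le n(R_J+\delta),\tag{3}$$
$$I(X_i^n;\boldsymbol J\mid\Theta^n_{(i)})\le n(R_L+\delta),\tag{4}$$
$$I(S_C(i);S_G(i))\le n(\Gamma+\delta),\tag{5}$$
$$I(S(i);\boldsymbol J)\le\delta,\tag{6}$$
$$I\big(S(i);\boldsymbol J,(S(j))_{j\ne i}\big)\le n(\Lambda+\delta).\tag{7}$$
The tuple is *achievable with pilots* if the same holds when $e_i$ is also told the first $\lfloor\delta n\rfloor$ symbols of $\Theta^n_{(i)}$.

Condition (6) is strong secrecy against the entire database. Condition (4) counts what the database reveals about a user beyond the family trait. It does not protect the trait itself.

Put
$$R_S=R_C+R_G-\min\{\Gamma,R_C,R_G\},\qquad R_0=\max\{R_F,\ R_I-I(Z;\Theta)\}.\tag{8}$$
Let $\mathcal R(\Gamma,\Lambda)$ be the set of nonnegative tuples with $R_F\le R_I$ that satisfy
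$$R_0\le I(Z;U|\Theta),\tag{9}$$
$$R_0+R_S\le I(Z;U|\Theta)+\min\{\Lambda,I(\Theta;U)\},\tag{10}$$
$$R_I+R_S\le I(Z;U,\Theta),\tag{11}$$
$$R_J\ge I(Y;U|\Theta)-I(Z;U|\Theta)+R_0+R_C,\tag{12}$$
$$R_L\ge I(X;U|\Theta)-I(Z;U|\Theta)+R_0\tag{13}$$
for some $U$ with $U-Y-(\Theta,X,Z)$ and $|\mathcal U|\le|\mathcal Y|+3$. One case of the theorem uses a further condition.

- **(A3)** There is $h:\mathcal Y\to\mathbb R$ such that $\mathbb E[h(Y)|\Theta]=0$, while $\mathbb E[h(Y)|\Theta,Z]\ne0$ with positive probability.

**Theorem 1.** *Assume (A1) and (A2). Every tuple that is achievable, even with pilots, lies in $\mathcal R(\Gamma,\Lambda)$. Conversely, a tuple in $\mathcal R(\Gamma,\Lambda)$ is*

*(a) achievable if $R_F=0$;*

*(b) achievable for every $R_F$ if (A3) holds;*

*(c) achievable with pilots for every $R_F$.*

The proof is in Appendix A. The rate $R_S$ is the joint rate of the two keys. The rate $R_0$ is the part of the identification rate that a user's own record must carry. The rest, up to $I(Z;\Theta)$, is carried by the family at no cost per member. This is why $R_0$ replaces $R_I$ in the storage and privacy bounds.

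**Remark 1.** Condition (A3) says that some $P_{Y|\Theta=\theta,Z=z}$ lies outside the linear span of the distributions $P_{Y|\Theta=\theta'}$. It therefore holds if the rank of the matrix $P_{YZ}$ exceeds the number of trait values. It also holds if each trait symbol drives two conditionally i.i.d. cells, so that $Y=(Y_a,Y_b)$ and $Z=(Z_a,Z_b)$. In that case, by (A2), $h=\mathbf 1\{Y_a=y_0\}-\mathbf 1\{Y_b=y_0\}$ works for some $y_0$. The condition fails if the $P_{Y|\Theta=\theta}$ span $\mathbb R^{\mathcal Y}$.

**Remark 2.** Suppose that the decoder must find $W$ exactly but may output a list of $2^{n\delta}$ candidates for $S(W)$. Then, under (A1) and (A2) alone, $\mathcal R(\Gamma,\Lambda)$ is the capacity region for every $R_F$, without pilots. This is shown at the end of Appendix A.

## 4. Special Cases and Examples

### 4.1 Connections to Previous Results

If $\Theta$ is constant, then (A2) implies (A3), we have $R_0=R_I$, and (9)–(13) become
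$$R_I+R_S\le I(Z;U),\quad R_J\ge I(Y;U)-I(Z;U)+R_I+R_C,\quad R_L\ge I(X;U)-I(Z;U)+R_I.\tag{14}$$
This is [6, Theorem 1]. If $\Lambda$ is large enough, these rates survive correlation, provided that relatives can still be told apart.

**Corollary 1.** *Let $P_{Y|X\Theta}$ and $P_{Z|X\Theta}$ not depend on $\Theta$, and let $\Lambda\ge I(\Theta;Y)$. If (14) holds for some $U$ and $R_F\le\min\{R_I,I(Z;U|\Theta)\}$, then the tuple lies in $\mathcal R(\Gamma,\Lambda)$.*

*Proof.* We have $R_0\le R_I$ and $I(Z;U)\le\min\{I(Z;U,\Theta),I(Z,\Theta;U)\}$, which gives (9)–(11). Next, $I(Y;U|\Theta)-I(Z;U|\Theta)=I(Y;U)-I(Z,\Theta;U)$, and the same holds with $X$ in place of $Y$. This gives (12) and (13). ∎

When storage and privacy are unconstrained, $U=Y$ is optimal. The case $R_F=R_I$, which includes a single family of all users, then has a closed form.

**Corollary 2.** *Assume (A1) and (A2), and either assume (A3) or allow pilots. For $R_F=R_I$, the identification and key rates are achievable with some $R_J,R_L$ if and only if*
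$$R_I\le I(Y;Z|\Theta),\qquad R_I+R_S\le I(Y;Z|\Theta)+\min\{\Lambda,I(\Theta;Y),I(\Theta;Z)\}.$$

At $\Lambda=0$ the rates are the same as if the trait were public. The largest sum then grows with slope one in $\Lambda$ until it reaches
$$\min\{I(Y;Z,\Theta),I(Y,\Theta;Z)\}=I(Y;Z)+\min\{I(Y;\Theta|Z),I(Z;\Theta|Y)\}.$$
In [6], allowing correlation lets two keys share bits, but the bound on $R_I+R_S$ is unchanged. Allowing correlation between users raises that bound itself.

### 4.2 Examples of Binary Sources

Let $\Theta$ be a uniform bit, and let $X=\Theta\oplus N_0$, $Y=X\oplus N_E$ and $Z=X\oplus N_D$. The noises are independent Bernoulli variables with parameters $0<q<\frac12$ and $0\le p_E,p_D<\frac12$. Here (A3) fails, but linear codes can take its place.

**Theorem 2.** *For this source let $\alpha=I(N_0\oplus N_E;N_0\oplus N_D)$. For every $R_F\le R_I$, the identification and key rates are achievable without pilots, with some $R_J,R_L$, if and only if*
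$$R_0\le\alpha,\qquad R_0+R_S\le\alpha+\min\{\Lambda,1-H_b(q*p_E)\},\qquad R_I+R_S\le\alpha+1-H_b(q*p_D).$$

The proof is in Appendix C. Take $p_E=0.03$ and $p_D=0.1$ as in [6], with $q=0.1$ and $R_F=R_I$. The largest value of $R_I+R_S$ rises from $0.157$ at $\Lambda=0$ to $0.477$ for $\Lambda\ge0.320$. For independent users it is $0.459$.

### 4.3 Examples of Erasure Sources

Let $\Theta$ consist of $k$ uniform bits, and let $X=(\Theta,B)$, where $B$ is the user's own uniform bit. Each of $Y$ and $Z$ shows $B$. Independently, each shows $\Theta$ with probability $p>0$ and erases it otherwise. Condition (A3) holds with $h=(-1)^B$.

Independent users reach the sum $I(Y;Z)=1+p^2k$. For $\Lambda\ge pk$, Corollary 2 gives $1+pk$. With $p=k^{-1/2}$ the ratio is $(1+\sqrt k)/2$, which is unbounded.

## 5. Conclusion and Future Work

We determined the capacity region of a BIS whose users form large families, in the three cases of Theorem 1. In these cases, a database of correlated records can be kept from revealing any single user's keys. If the keys of different users may be correlated, it can also increase their rate.

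One case within the model is not settled: exponentially large families with exact key recovery, no pilots, and a source that violates (A3). There we have the outer bound, Remark 2 and Theorem 2. Families of bounded size, and privacy of the trait itself, are also left open.

## Appendix A: Proof of Theorem 1

### A. Converse Part

We allow pilots. The symbol $\nu$ denotes a quantity that vanishes as $n\to\infty$ and then $\delta\to0$. It may change from line to line.

Let $W$ be uniform and independent of everything else. Let $F$ be its family, $\Theta^n$ the trait of $F$, and $\boldsymbol\Theta$ the collection of all traits. Write $X^n,Y^n,Z^n,J,S_C,S$ for the variables of user $W$, and put $T=(W,J,S)$. The sequence $(\Theta^n,X^n,Y^n,Z^n)$ is i.i.d. and independent of $W$.

We repeatedly use the following fact. Given $(W,\Theta^n)$, the variables of user $W$ are independent of the other traits and the other records.

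Fano's inequality, (2) and (5) give
$$H(W,S|Z^n,\boldsymbol J)\le n\nu,\qquad H(S|W)\ge n(R_S-\nu).\tag{15}$$

*Analysis of Identification Rate.* Put $\iota=I(W,J;Z^n|\Theta^n)$. Since $H(Z^n|W,\boldsymbol J,\boldsymbol\Theta)=H(Z^n|W,J,\Theta^n)$, (15) gives
$$\log K=H(W|F,\boldsymbol J,\boldsymbol\Theta)\le I(W;Z^n|F,\boldsymbol J,\boldsymbol\Theta)+n\nu\le\iota+n\nu,$$
$$\log M_I=H(W|\boldsymbol J)\le I(W;Z^n|\boldsymbol J)+n\nu\le nI(Z;\Theta)+\iota+n\nu.$$
Hence $\iota\ge n(R_0-\nu)$.

*Analysis of Key Rates.* Put $\sigma=H(S|W,J,\Theta^n)$. We have $H(S|W,J,\Theta^n,Z^n)=H(S|W,\boldsymbol J,\boldsymbol\Theta,Z^n)\le n\nu$. Therefore
$$0\le\sigma\le I(S;Z^n|W,J,\Theta^n)+n\nu\le I(T;Z^n|\Theta^n)-nR_0+n\nu.\tag{16}$$
By (6) and (15),
$$\begin{aligned}n(R_I+R_S-\nu)&\le H(W,S|\boldsymbol J)\le I(W,S;Z^n|\boldsymbol J)+n\nu\\&\le H(Z^n)-H(Z^n|T,\Theta^n)+n\nu=nI(Z;\Theta)+I(T;Z^n|\Theta^n)+n\nu.\end{aligned}\tag{17}$$

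Next, $H(S|W)=\sigma+I(S;J,\Theta^n|W)$, and we bound the last term in two ways. By (6), it is at most $I(T;\Theta^n)+n\nu$.

For the second bound, fix a family and put $T_i=(J(i),S(i))$. Let $T_{-i}$ and $T_{<i}$ collect these variables for the other members and the earlier members, respectively. By (7),
$$I(S(i);J(i),\Theta^n_{(i)})\le I(S(i);J(i),T_{-i})+I(T_i;\Theta^n_{(i)}|T_{-i})\le n(\Lambda+\delta)+I(T_i;\Theta^n_{(i)}|T_{-i}).$$
The $T_i$ are independent given the trait, so
$$I(T_i;\Theta^n_{(i)}|T_{-i})=H(T_i|T_{-i})-H(T_i|\Theta^n_{(i)})\le I(T_i;\Theta^n_{(i)}|T_{<i}).$$
By the chain rule, the right-hand sides sum over the family to at most $nH(\Theta)$. Their average is thus at most $nH(\Theta)/K$. Combining the two bounds with (15) and (16), we obtain
$$n(R_0+R_S-\nu)\le I(T;Z^n|\Theta^n)+\min\{n\Lambda,I(T;\Theta^n)\}.\tag{18}$$

*Analysis of Storage and Privacy-Leakage Rates.* The key $S_C$ is part of $S$ and is independent of $(W,\Theta^n,Y^n)$. Hence
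$$n(R_J+\delta)\ge I(J;Y^n,S_C|W,\Theta^n)\ge I(J,S;Y^n,S_C|W,\Theta^n)-\sigma=\log M_C+I(T;Y^n|\Theta^n)-\sigma.\tag{19}$$
Similarly,
$$n(R_L+\delta)\ge I(J;X^n|W,\Theta^n)\ge I(T;X^n|\Theta^n)-\sigma.\tag{20}$$

*Single-Letterization.* Let $U_t=(T,X^{t-1},\Theta^{t-1},\Theta_{t+1}^n)$. Memorylessness gives the Markov chains
$$Z^{t-1}-(T,X^{t-1},\Theta^n)-Z_t,\qquad X^{t-1}-(T,Y^{t-1},\Theta^n)-Y_t.$$
With the chain rule, these yield
$$I(T;Z^n|\Theta^n)\le\sum_tI(Z_t;U_t|\Theta_t),\qquad I(T;Y^n|\Theta^n)\ge\sum_tI(Y_t;U_t|\Theta_t).$$
The chain rule also gives
$$I(T;X^n|\Theta^n)=\sum_tI(X_t;U_t|\Theta_t),\qquad I(T;\Theta^n)\le\sum_tI(\Theta_t;U_t).$$

If $t$ is not a pilot position, then $U_t-Y_t-(\Theta_t,X_t,Z_t)$. At pilot positions we replace $U_t$ by a constant, which changes each sum by at most $n\nu$. Let $U=(t,U_t)$ with $t$ uniform. Then (16)–(20) give (9)–(13) up to $\nu$.

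By the support lemma [18, Appendix C], $|\mathcal Y|+3$ values of $U$ suffice to preserve $P_Y$, $H(\Theta|U)$, $H(X|U,\Theta)$, $H(Y|U,\Theta)$ and $H(Z|U,\Theta)$. Compactness completes the proof. ∎

### B. Direct Part (Achievability)

The four lemmas used here are proved in Appendix B. Lemmas 1 and 4 are standard.

**Lemma 1.** *Let $U-Y-(\Theta,X,Z)$ and $\epsilon>0$. For large $\ell$ there is a function $f$ on $\mathcal Y^\ell$ such that $|I(f(Y^\ell);V^\ell)-\ell I(U;V)|\le\ell\epsilon$ for each $V\in\{\Theta,(\Theta,X),(\Theta,Y),(\Theta,Z)\}$.*

**Reductions.** The achievable set is closed, so we may perturb the tuple.

First, append $Y$ to $U$ with a small probability. By (A2) this makes $I(Z;U|\Theta)>0$, and it does not decrease the right-hand sides of (9)–(11). Next, multiply $R_I,R_F,R_C,R_G,\Gamma$ by a factor slightly below one, and increase $R_J,R_L$ slightly. Now (9)–(13) are all strict.

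By Lemma 1 they stay strict if we treat $\ell$ letters as one and replace $U$ by $f(Y^\ell)$. Conditions (A1)–(A3) pass to this extension. We may thus assume that **$U$ is a function of $Y$ and (9)–(13) are strict**.

**Parameter Settings.** Put $\alpha=I(Z;U|\Theta)$ and $H_0=H(U|Z,\Theta)$, so that $H(U|\Theta)=H_0+\alpha$. Let
$$r^*=\min\{\Lambda,\ I(\Theta;U),\ I(Z;\Theta)-R_I+R_0\}.$$
By (8), $0\le r^*\le I(Z;\Theta)$. By (10) and (11), $R_0+R_S<\alpha+r^*$. For small $\gamma>0$, the numbers $r=(1-\gamma)r^*$ and $\beta=R_0+\gamma$ therefore satisfy
$$\begin{gathered}R_F<\beta<\alpha,\qquad R_I+r<\beta+I(Z;\Theta),\qquad\beta+R_S<\alpha+r,\\ H_0+\beta+R_C<R_J,\qquad H_0-H(U|X,\Theta)+\beta<R_L.\end{gathered}\tag{21}$$
Moreover $r\le\Lambda$, and either $r=0$ or $r<\min\{I(\Theta;U),I(\Theta;Z)\}$.

A *segment* consists of $m$ *pieces* of length $L$, and $N=mL$. A bar denotes one segment of a sequence, and $[\bar v]$ denotes the multiset of its pieces. Put $A=[\bar\Theta]$ and $Q=[\bar U]$. Note that $Q$ is a function of $[\bar Y]$.

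**Lemma 2.** *For such $r$ and every $\epsilon>0$ there are $m,L$ with*
$$\max\{H(\bar\Theta|A,\bar Z),\ H(\bar\Theta|A,\bar U),\ H(\bar U|Q,\bar\Theta)\}\le N\epsilon,\qquad N(r-\epsilon)\le H(\bar\Theta|A)\le Nr.$$

**Lemma 3.** *The law of $[\bar Y]$ given $\bar\Theta$ depends only on $A$. Under (A1), different values of $A$ give different laws.*

**Lemma 4.** *Let $(V^b,E^b)$ be i.i.d., and let $B$ be any further random variable with at most $2^k$ values. Let $\varphi$ be an independent uniformly random function from $\mathcal V^b$ to $k'$ bits. If $k+k'\le b(H(V|E)-\zeta)$ with $\zeta>0$, then for large $b$,*
$$\mathbb E_\varphi\big[k'-H(\varphi(V^b)|E^b,B)\big]\le2^{-cb},$$
*where $c>0$ depends only on $P_{VE}$ and $\zeta$.*

Lemma 2 gives
$$H(Q|A,\bar Z)\le H(\bar\Theta|A,\bar Z)+H(\bar U|\bar\Theta,\bar Z)\le N(H_0+\epsilon),\tag{22}$$
$$H(Q|A)\ge H(\bar U|\bar\Theta)-H(\bar U|Q,\bar\Theta)\ge N(H_0+\alpha-\epsilon),\tag{23}$$
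$$H(\bar U|Q,A,\bar Z)\le H(\bar\Theta|A,\bar Z)+H(\bar U|Q,\bar\Theta)\le2N\epsilon,\tag{24}$$
$$I(A;\bar Z)\ge I(\bar\Theta;\bar Z)-H(\bar\Theta|A)\ge N(I(Z;\Theta)-r),\tag{25}$$
$$H(\bar U|A)=H(\bar U|\bar\Theta)+H(\bar\Theta|A)-H(\bar\Theta|A,\bar U)\ge N(H_0+\alpha+r-2\epsilon).\tag{26}$$

The *main part* of the sequences has $b$ segments, and from now on $n=bN$ denotes its length. Bold $\mathbf A$ and $\mathbf Q$ collect $A$ and $Q$ over the segments. In cases (b) and (c), the main part is preceded by an *auxiliary part* of $n_0=\lceil\eta n\rceil$ positions, whose variables carry a prime. In case (c) these positions are the pilots. In case (a) there is no auxiliary part. Since $\eta>0$ is arbitrarily small, we normalize rates by $n$. We ignore the rounding of bit lengths.

In case (b), scale the function $h$ of (A3) so that $|h|\le\frac12$. In case (c), let
$$h(y,\theta)=\tfrac12\big(\mathbf 1\{y=y_0\}-P_{Y|\Theta}(y_0|\theta)\big).$$
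In both cases the encoder can evaluate $h$ on the auxiliary part, and $\mathbb E[h|\Theta]=0$. Also, $g(z,\theta)=\mathbb E[h|Z=z,\Theta=\theta]$ is not almost surely zero. In case (c), (A2) guarantees this for some $y_0$. The channel from $s\in\{\pm1\}$ to $(v,z,\theta)$, $v\in\{\pm1\}$, with transition probabilities
$$P_{Z\Theta}(z,\theta)\,\frac{1+vs\,g(z,\theta)}2\tag{27}$$
therefore has a capacity $C_0>0$.

Choose $\epsilon$ so that every inequality in (21) has slack above $20\epsilon$ and, in cases (b) and (c), so that $4\epsilon<\eta C_0$. Fix $m,L$ by Lemma 2 and let $b\to\infty$. The code works for all population sizes with $K\ge n^3$, $\log K\le nR_F+o(n)$ and $\log M_I\le nR_I+o(n)$.

**Codebook Generation.** Draw three independent uniformly random functions, common to all users:

- $\varphi_1$ maps $\mathbf Q$ to $k_1=n(H_0+\beta+2\epsilon)$ bits;
- $\varphi_2$ maps $U^n$ to $k_2=4n\epsilon$ bits;
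- $\varphi_3$ maps $U^n$ to $k_3=nR_S$ bits.

In cases (b) and (c), also fix a code of length $n_0$ for the channel (27), with $2^{k_2}$ codewords and vanishing maximal error probability.

**Encoding (Enrollment).** The encoder computes the *correction* $C=\varphi_2(U^n)$ and the string $\kappa=(\kappa_1,\kappa_2)=\varphi_3(U^n)$, where $\kappa_1$ has $nR_C$ bits. The generated key consists of $\kappa_2$ and the first $n\min\{\Gamma,R_C,R_G\}$ bits of $S_C$, as in [6]. It has $nR_G$ bits. The record has four fields.

1. $B_1=\varphi_1(\mathbf Q)$.
2. $B_2$ holds a uniformly random segment index $\tau$ and the multiset $[\bar Y_\tau]$. If there is an auxiliary part, $B_2$ also holds a uniformly random auxiliary position $\tau'$ and the symbol $Y'_{\tau'}$. This field has $O(\log n)$ bits.
3. $B_3=S_C\oplus\kappa_1$.
4. In case (a), $B_4=C$. Otherwise, let $s^{n_0}$ be the codeword for $C$, and let $h_t$ be the value of $h$ at auxiliary position $t$. Then $B_4$ consists of $n_0$ independently drawn signs. For $t\ne\tau'$, the $t$th sign equals $v$ with probability $(1+vs_th_t)/2$. The sign at $\tau'$ is a fair coin.

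**Decoding (Identification).** From the fields $B_2$, the decoder first estimates $\mathbf A$ and $\Theta'^{n_0}$ for every family, by maximum likelihood on each segment and each auxiliary position.

For a probe $z^n$ and a value $\mathbf a$, define a list $\mathcal L(\mathbf a,z^n)$ as follows. It is empty unless
$$P(\mathbf a|z^n)\ge2^{n(I(Z;\Theta)-r-\epsilon)}P(\mathbf a).\tag{28}$$
If (28) holds, it consists of all $\mathbf q$ with
$$P(\mathbf q|\mathbf a,z^n)\ge2^{-n(H_0+2\epsilon)},\qquad P(\mathbf q|\mathbf a)\le2^{-n(H_0+\alpha-2\epsilon)}.\tag{29}$$
Here $P$ is the joint law of the variables of a single user. The decoder looks for a unique pair $(j,\mathbf q)$ such that $\mathbf q\in\mathcal L(\mathbf A_{(j)},z^n)$ and $\varphi_1(\mathbf q)=B_1(j)$, where $\mathbf A_{(j)}$ belongs to the family of user $j$.

It then reads $C$ from $B_4(j)$ in case (a), or decodes it from $(B_4(j),Z'^{n_0},\Theta'^{n_0})$ otherwise. Finally, it looks for a unique $u^n$ with
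$$P(u^n|\mathbf q,\mathbf A_{(j)},z^n)\ge2^{-3n\epsilon},\qquad\varphi_2(u^n)=C.\tag{30}$$
It outputs $j$ and the keys computed from $\varphi_3(u^n)$ and $B_3(j)$.

**Evaluations of Performance.** The construction is symmetric in the users, so we fix $W=i$. We first average over the random functions.

*Analysis of Error Probability.* In each family, every segment and every auxiliary position is sampled at least $n^2$ times on average. By Lemma 3 and (A1), each estimate is a test among a fixed finite set of distinct laws. Chernoff bounds show that it fails with probability $2^{-\Omega(n^2)}$. There are $2^{O(n)}$ estimates, so all are correct with probability tending to one. We may therefore analyze a decoder that is given the true values.

By (22)–(25) and the law of large numbers, the true sequences satisfy (28)–(30) with probability tending to one.

Consider wrong pairs $(j,\mathbf q)$, and condition on all traits and on the probe. Each list has at most $2^{n(H_0+2\epsilon)}$ elements. For a given $j$, a wrong pair can arise in two ways.

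- A list element other than $\mathbf Q_j$ has hash value $B_1(j)$. This has probability at most $2^{n(H_0+2\epsilon)-k_1}=2^{-n\beta}$.
- We have $j\ne i$, and $\mathbf Q_j$ itself is in the list. By Lemma 3, $\mathbf Q_j$ has conditional law $P(\cdot|\mathbf A_{(j)})$. By (29), this event has probability at most $2^{-n(\alpha-4\epsilon)}\le2^{-n\beta}$.

If $j$ belongs to another family, then $\mathbf A_{(j)}$ is independent of the probe, and (28) holds with probability at most $2^{-n(I(Z;\Theta)-r-\epsilon)}$. The probability that some wrong pair passes is thus at most
$$2\cdot2^{-n\beta}\big(K+M_I2^{-n(I(Z;\Theta)-r-\epsilon)}\big),$$
which vanishes by (21).

In cases (b) and (c), the auxiliary part is independent of $C$. It realizes the channel (27) at every position except $\tau'$. Since $|g|\le\frac12$, the fair coin at $\tau'$ at most doubles the probability of any output sequence. Hence $C$ is decoded with probability tending to one.

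Finally, a wrong $u^n$ satisfies (30) with probability at most $2^{3n\epsilon-k_2}=2^{-n\epsilon}$. The sum $P_e$ of the probabilities of all these error events therefore tends to zero.

*Analysis of Secrecy-Leakage.* Put $A^*=(\mathbf A,\Theta'^{n_0})$ for the family of $i$. Other families are independent of user $i$ and can be ignored.

We first consider the record of $i$. Let $D$ consist of $\mathbf A$, $B_1$, $C$ and $(\tau,[\bar Y_\tau])$, and put $\Delta=k_3-H(\kappa|D)$. By (21),
$$k_1+k_2+k_3=n(H_0+\beta+R_S+6\epsilon)\le n(H_0+\alpha+r-14\epsilon).\tag{31}$$
By (26) and Lemma 4 with $(V,E)=(\bar U,A)$, $\mathbb E\Delta$ is exponentially small. The pair $S(i)$ is equivalent to $(S_C,\kappa_2)$, and $S_C$ is independent of $(\kappa,D)$. Hence
$$I(S(i);B_3,D)=H(S_C,\kappa_2)+H(B_3|D)-H(S_C,\kappa|D)\le\Delta.$$

In cases (b) and (c), condition on $S_C$, all variables of the main part, $\Theta'^{n_0}$, $\tau'$ and $Y'_{\tau'}$. The symbols $Y'_t$, $t\ne\tau'$, are then independent, and each $h_t$ has mean zero. So $B_4$ is **exactly uniform** under this conditioning. In particular, $(\Theta'^{n_0},\tau',Y'_{\tau'},B_4)$ is independent of the main part and $S_C$. In case (a), $B_4$ is part of $D$. Thus, in all cases,
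$$I(S(i);J(i),A^*)\le\Delta.\tag{32}$$

We now consider a relative $j$, and put $\Delta'=I(J(j);\Theta^n|A^*)$. By Lemma 3, the law of $(B_1,B_2)$ given the whole trait depends only on $A^*$. The field $B_3$ is uniform and independent of the other fields and of the trait.

- In cases (b) and (c), the same is true of $B_4$. Hence $\Delta'=0$.
- In case (a), $\Delta'\le k_2-H(C|\Theta^n,B_1,B_2)$. We have $k_1+k_2\le n(H(U|\Theta)-14\epsilon)$. By Lemma 4 with $(V,E)=(\bar U,\bar\Theta)$, $\mathbb E\Delta'$ is exponentially small. Since $\log K=o(n)$, we get $K\,\mathbb E\Delta'\to0$.

Let $\boldsymbol J_{-i}$ denote the records of the relatives of $i$. Users are independent given the trait, so
$$I(S(i);\boldsymbol J)\le I(S(i);J(i),A^*)+I(\Theta^n;\boldsymbol J_{-i}|A^*)\le\Delta+K\Delta'.\tag{33}$$

We now fix functions $\varphi_1,\varphi_2,\varphi_3$ for which $P_e+\Delta+K\Delta'\to0$. By symmetry, they give (1) and (6) for every user.

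*Analysis of Key Rates and Key Correlation.* We have $H(S_G(i))\ge nR_G-\Delta$ and $I(S_C(i);S_G(i))=n\min\{\Gamma,R_C,R_G\}$. This gives (2) and (5). By (32) and Lemma 2,
$$I\big(S(i);\boldsymbol J,(S(j))_{j\ne i}\big)\le I(S(i);J(i),A^*,\Theta^n)\le\Delta+H(\Theta^n|\mathbf A)\le\Delta+nr.$$
Since $r\le\Lambda$, this gives (7).

*Analysis of Storage Rate.* The record has at most $k_1+nR_C+\max\{k_2,n_0\}+O(\log n)$ bits. By (21), this gives (3) for small $\eta$.

*Analysis of Privacy-Leakage Rate.* Given the trait, only $J(i)$ depends on the biometric of user $i$. The field $B_3$ contributes nothing, and $B_2,B_4$ contribute at most their lengths.

The sequence $U^n$ can be recovered from $(B_1,C,\mathbf A,Z^n)$ with error probability at most $P_e$. The chain $U^n-(X^n,\Theta^n)-Z^n$ and Fano's inequality therefore give
$$H(U^n|B_1,X^n,\Theta^n)\le H(U^n|B_1,Z^n,\Theta^n)\le k_2+o(n).$$
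It follows that
$$\begin{aligned}I(X^n;B_1|\Theta^n)&\le k_1-H(U^n|X^n,\Theta^n)+H(U^n|B_1,X^n,\Theta^n)\\&\le n\big(H_0-H(U|X,\Theta)+\beta+6\epsilon\big)+o(n).\end{aligned}$$
By (21), this gives (4) for small $\eta$. ∎

*Proof of Remark 2.* Omit $B_4$ and the auxiliary part. Then $\Delta'=0$ for every $K$. The decoder finds $W$ as before and lists the keys for all $2^{4n\epsilon}$ values of $C$. The other estimates are unchanged. The converse uses reliability only through (15), which also holds for lists of size $2^{n\delta}$. ∎

## Appendix B: Proofs of the Lemmas

*Proof of Lemma 1.* Let $\epsilon'>0$ be small. By the covering and conditional typicality lemmas [18], there is a quantizer $T=f(Y^\ell)\in\mathcal U^\ell$ with at most $2^{\ell(I(U;Y)+\epsilon')}$ values, such that $T$ is jointly typical with $(\Theta^\ell,X^\ell,Y^\ell,Z^\ell)$ with probability tending to one. Counting conditionally typical sequences gives
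$$H(V^\ell|T)\le\ell(H(V|U)+\epsilon'),\qquad H(Y^\ell|T,V^\ell)\le\ell(H(Y|U,V)+\epsilon').$$
The first inequality is the required lower bound on $I(T;V^\ell)$. The second gives
$$I(T;V^\ell)=H(T)-I(T;Y^\ell|V^\ell)\le\ell\big(I(U;Y)-I(U;Y|V)+2\epsilon'\big)=\ell(I(U;V)+2\epsilon').\qquad∎$$

*Proof of Lemma 2.* If $r=0$, take $m=L=1$. Otherwise let $m=\lfloor2^{Lr}\rfloor$. Then $H(\bar\Theta|A)\le\log m!\le Nr$.

Let $(V,E)$ be one of $(\Theta,Z)$, $(\Theta,U)$ and $(U,\Theta)$, so that $r<I(V;E)$. Call an index $j$ *good* if the $j$th piece of $\bar V$ is jointly typical with the $j$th piece of $\bar E$, and none of the other $m-1$ pieces of $\bar V$ is. By the packing lemma [18], $j$ is good with probability at least $1-p_L$, where $p_L\to0$. At a good index, the piece can be found from $([\bar V],\bar E)$. Applying Fano's inequality to each piece gives
$$H(\bar V|[\bar V],\bar E)\le m(1+p_LL\log|\mathcal V|)\le N\epsilon$$
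for large $L$.

Let $G$ be the number of pieces of $\bar\Theta$ that occur exactly once. A piece at a good index is such a piece, so $\mathbb EG\ge m(1-p_L)$. Given $A$, the segment $\bar\Theta$ is uniform over its distinct rearrangements, and there are at least $G!\ge(G/e)^G$ of them. By Jensen's inequality,
$$H(\bar\Theta|A)\ge m(1-p_L)\log\frac{m(1-p_L)}e\ge N(r-\epsilon)$$
for large $L$. ∎

*Proof of Lemma 3.* Let $\theta_1,\dots,\theta_m$ be the pieces of $\bar\Theta$, and take a variable $\xi_y$ for each $y\in\mathcal Y^L$. The conditional law of $[\bar Y]$ is the list of coefficients of the polynomial
$$\prod_{j=1}^m\ \sum_yP^L_{Y|\Theta}(y|\theta_j)\,\xi_y.$$
This polynomial does not depend on the order of the pieces. Conversely, unique factorization determines its linear factors up to order and scale. The scale is fixed because the coefficients of each factor sum to one. By (A1), each factor determines its piece. ∎

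*Proof of Lemma 4.* The event $P(V^b|E^b)\le2^{-b(H(V|E)-\zeta/2)}$ fails with exponentially small probability. Conditioned on this event, and for large $b$, the best guess of $V^b$ from $(E^b,B)$ succeeds with probability
$$p\le2\cdot2^{k-b(H(V|E)-\zeta/2)}\le2\cdot2^{-k'-b\zeta/2}.$$
By the leftover hash lemma with side information [19, Lemma 2.4], $\varphi(V^b)$ is then within average variational distance $\frac12\sqrt{2^{k'}p}$ of a uniform string independent of $(E^b,B)$. So the unconditioned average distance $d$ is also exponentially small. The average entropy deficit is at most $dk'+H_b(d)$, and $k'=O(b)$. ∎

## Appendix C: Proof of Theorem 2

The source satisfies (A1) and (A2), so the converse follows from Theorem 1. For achievability we follow Appendix A with $U=Y$, no auxiliary part, and $B_4=C$. We make two changes. They use the translation symmetry that also underlies [8].

First, let $[\bar v]$ denote the syndrome of $\bar v\in\mathbb F_2^N$ for a linear code with rate in $[r-\epsilon,r]$. Linear codes achieve the capacity of binary symmetric channels [20]. We can therefore choose a code with arbitrarily small error probability for both crossover probabilities $q*p_E$ and $q*p_D$. If $r=0$, we take the zero code. Fano's inequality then gives the conclusions of Lemma 2.

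The conclusions of Lemma 3 also hold. Indeed, $[\bar Y]$ equals $A$ plus the syndrome of an independent noise vector. Since $q*p_E<\frac12$, the law of this syndrome has no vanishing Fourier coefficient, so its translates are distinct.

Second, let $\varphi_2$ be a uniformly random *linear* map. Two distinct sequences still collide with probability $2^{-k_2}$, so the error analysis is unchanged.

Put $A^*=(\mathbf A,\varphi_2(\Theta^n))$. Suppose that two traits $\theta^n$ and $\tilde\theta^n$ give the same $A^*$. Adding $\theta^n\oplus\tilde\theta^n$ to a scan turns its law given $\theta^n$ into its law given $\tilde\theta^n$, and leaves $B_1$, $B_2$ and $B_4$ unchanged. Hence $\Delta'=0$ for every $K$.

Finally, include $\varphi_2(\Theta^n)$ in $D$. This adds $4n\epsilon$ bits to the left-hand side of (31), which remains at least $8n\epsilon$ below $bH(\bar U|A)$ by (26). So Lemma 4 still applies, (32) and (33) hold, and the rest of the analysis is unchanged. ∎
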